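\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{\bf{Remark}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\allowdisplaybreaks
\begin{document}

\title{The Minimax Regret of Continuous-Time Centralized and Distributed Online Convex Optimization with Bounded Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the smallest regret that a continuous-time online optimizer can guarantee when its decision is the output of a linear plant with a bounded input. The basic case is a point mass with bounded force, the system behind the online Nesterov equation. For every square plant, we show that the minimax regret over time windows of length at most $T$ is given by one explicit supremum, which involves only the smallest singular value of the transfer matrix on the right half-plane. The formula holds for all horizons and input bounds, up to factors in the regret and in the input bound that depend only on the order of the plant. We then find the minimax static regret of every plant, square or not, whose actuator can hold the comparators with some margin. It is $\Theta(\sqrt T)$ if the plant has a zero in the open right half-plane. Otherwise it is $\Theta(T^{(m-1)/(2m-1)})$, where $m$ is the largest order of a zero on the imaginary axis or at infinity. Thus constant regret is possible exactly when $m=1$, and a point mass has regret $\Theta(T^{1/3})$. We also obtain the minimax dynamic regret, and we prove that all these rates are attained and remain optimal in distributed problems over any connected graph.
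\end{abstract}

\section{Introduction}

Many optimization algorithms are executed by a physical system. A robot that seeks a moving source, or a generator that follows a price, cannot jump to the next iterate. Its decision variable has dynamics, and its actuator has a limit. Feedback optimization studies algorithms that run in closed loop with such systems \cite{hauswirth}. Accelerated methods carry dynamics of this kind within them, since Nesterov's method in continuous time is the motion of a damped point mass \cite{su,wwj}.

In online convex optimization the cost $f_t$ changes arbitrarily, and an algorithm is judged by its regret. In discrete time the minimax static regret is of order $\sqrt T$ \cite{zinkevich,abernethy}. Against comparators of path length $V$ it is of order $\sqrt{T(1+V)}$ \cite{ader}. In continuous time, a learner that controls its velocity can keep the static regret bounded \cite{sorin,kwon}, and this property is closely tied to passivity \cite{cheung,abdelraouf}.

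Sun and Hu \cite{sunhu} asked what happens when the learner has inertia. They studied the Online Continuous-Time Nesterov Accelerated Gradient method (OCT-NAG)
\begin{equation}
\ddot x+(e^{\alpha_t}-\dot\alpha_t)\dot x+e^{2\alpha_t+\beta_t}\nabla f_t(x)=0. \label{nag}
\end{equation}
They gave a constant static regret bound for (\ref{nag}) and an $O(\sqrt T)$ bound for a distributed version, DOCT-NAG. These bounds require $\partial_tf_t$ to be bounded. They also use a gain $e^{2\alpha_t+\beta_t}$ that tends to infinity, and the force $\ddot x$ is not constrained.

Online control treats general linear dynamics. In discrete time, regret of order $\sqrt T$, up to logarithms, is known against linear feedback policies \cite{agarwal} and against steady states \cite{hebbar}. A continuous-time $O(\sqrt T\log T)$ bound against linear feedback is given in \cite{li}. Lower bounds of order at least $\sqrt T$ have been proved for particular discrete-time systems \cite{xu,asgari}. These models include disturbances, which we do not consider, but their bounds do not say which plants are easier than others. In classical control that question is answered by the zeros of the plant, which limit the accuracy of regulation and tracking \cite{kwakernaak,qiu}. We know of no earlier result that does the same for regret under a hard input bound. Table \ref{tab} compares the bounds.

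This paper addresses the following questions: \textit{What is the smallest regret that a given plant with a bounded actuator can guarantee? For which plants is it constant? Does the answer change when the cost is distributed over a network?}

The main contributions are the following.

(1) For every square plant $P$, the minimax regret over windows of length at most $T$ is characterized by
\begin{equation*}
\sup_{\substack{\re z>0\\ 0<t\le T}}\Big[R\min\Big\{t,\frac{\sqrt{1+t\re z}}{|z|}\Big\}-Ut\,\sigma_{\min}(P(z))\Big],
\end{equation*}
where $R$ bounds the comparator and $U$ bounds the input (Theorem \ref{t1}). The constants depend only on the order of the plant. They do not depend on its poles or zeros, and the plant need not be stable or minimum phase.

(2) For a fixed plant, square or not, the minimax static regret is $\Theta(T^\gamma)$ whenever the comparators can be held with a margin. The exponent is one of $0,\frac13,\frac25,\frac37,\dots$ or the limit $\frac12$, and it is determined by the zeros (Theorem \ref{t2}). The minimax dynamic regret is $\Theta(T^\gamma(1+V)^{1-\gamma})$ (Theorem \ref{t3}).

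(3) The same upper and lower bounds hold for distributed problems, with constants that do not depend on the graph (Theorem \ref{t4}).

(4) For point masses with bounded force the optimal regret is $\Theta(T^{1/3})$. With suitable constant parameters, OCT-NAG and DOCT-NAG attain this order for Lipschitz costs that vary arbitrarily in time (Section \ref{S5}).

Section \ref{S2} collects notation and two facts about linear systems. Sections \ref{S3} and \ref{S4} treat the centralized and the distributed problem. Section \ref{S5} gives examples, and Section \ref{S6} concludes.

\begin{table*}
\centering
\caption{Regret Bounds and Conditions for Online Optimization with Dynamics}
\begin{tabular}{c|c|c|c}
\hline
Dynamics & Reference & Bound & Conditions\\ \hline
Single integrator & \cite{sorin,kwon} & $O(1)$ & Bounded comparators\\
Point mass & \cite{sunhu} & $O(1)$; distributed $O(\sqrt T)$ & Bounded $\partial_tf_t$, unbounded gain\\
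Stable plant, discrete time & \cite{hebbar} & $O(\sqrt T)$ & Constant-input comparators, disturbances\\
Linear plant, continuous time & \cite{li} & $O(\sqrt T\log T)$ & Feedback comparators, disturbances, costs Lipschitz in $t$\\ \hline
Point mass & This paper & $\Theta(T^{1/3})$, also distributed & Bounded force, bounded gradients\\
Any plant with $U\sigma(0)>R$ & This paper & $\Theta(T^{\gamma})$, also distributed & Bounded input, bounded gradients\\
Any square plant & This paper & Formula (\ref{main}) for all $T,U,R$ & As above, regret over windows\\ \hline
\end{tabular}
\label{tab}
\end{table*}

\section{Notations and Preliminaries}\label{S2}

\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $v^T$ is the transpose without conjugation. $\Cp$ is the open right half-plane and $\Cb$ is its closure. The letter $c$ denotes a positive constant that may change from line to line. We write $a\asymp b$ if $a\le cb$ and $b\le ca$. The length of an interval $I$ is $|I|$.

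\textbf{Graph Theory}: A connected undirected graph on $N\ge2$ vertices has weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. The smallest positive eigenvalue of $L$ is $\lambda_2$.

\textbf{Linear Systems}: A real rational matrix $K(s)$ is \emph{stable} if $\|K\|_\infty=\sup_{\Cp}\|K(s)\|$ is finite. We write $Kw$ for its response from rest to a signal $w$ on $[0,\infty)$. Let $\|K\|_1$ be $\|K(\infty)\|$ plus the integral of the norm of the impulse response of $K-K(\infty)$. Then $\sup_t\|(Kw)(t)\|\le\|K\|_1\sup_t\|w(t)\|$.

If the entries of a stable $K$ have a least common denominator $b$ of degree $k$, then
\begin{equation}
\|K\|_1\le(k+1)(2k+1)\|K\|_\infty. \label{peak}
\end{equation}
For scalar $K$, the integral of the absolute impulse response is at most twice the sum of the Hankel singular values \cite[Ch.~4]{zdg}. Each of these is at most $\|K\|_\infty$, so $\|K\|_1\le(2k+1)\|K\|_\infty$. For a matrix, take an Auerbach basis $\phi_0,\dots,\phi_k$ of the real space $\{a/b:\deg a\le k\}$ under $\|\cdot\|_\infty$. Its elements and its coordinate functionals have norm one. Hence $K=\sum_jK_j\phi_j$ with constant matrices $\|K_j\|\le\|K\|_\infty$, and (\ref{peak}) follows.

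We also use the Smith--McMillan form over the ring of stable functions \cite{vidyasagar}. A real rational matrix $P$ with $n$ rows and rank $n$ can be written as
\begin{equation}
P=M_1\,[\,\mathrm{diag}(p_1,\dots,p_n)\ \ 0\,]\,M_2, \label{smith}
\end{equation}
where $M_1^{\pm1}$, $M_2^{\pm1}$ and all the ratios $p_n/p_j$ are stable.

\section{Online Continuous-Time Optimization with Bounded Actuation}\label{S3}

\subsection{Problem Formulation and Regrets}

The decision $x(t)\in\mathbb R^n$ is the output of a known plant
\begin{equation}
\dot\xi=A\xi+Bu,\qquad x=C\xi,\qquad \xi(0)=0, \label{plant}
\end{equation}
with transfer matrix $P(s)=C(sI-A)^{-1}B$. A point mass has $P=s^{-2}I_n$. The following assumptions hold throughout.

\begin{assumption}\label{a1}
$(A,B)$ is controllable and $(A,C)$ is observable.
\end{assumption}

\begin{assumption}\label{a2}
Each cost $f_t:\mathbb R^n\to\mathbb R$ is convex and differentiable with $\|\nabla f_t\|\le G$. The costs are measurable in $t$, and $\nabla f_t$ is locally Lipschitz in $x$, uniformly in $t$.
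\end{assumption}

\begin{remark}
The Lipschitz condition on $\nabla f_t$ only makes the closed loop well posed, and its constant enters no bound. The costs need not be continuous in time.
\end{remark}

An \emph{algorithm} is a measurable rule that chooses $u(t)$ from $\{f_\tau:\tau\le t\}$ so that $\|u(t)\|\le U$ for all $t\ge0$. It may know $T$, $G$, $R$ and $V$ below. It may be randomized, in which case its cost is averaged over its own randomness. The algorithms that we construct are deterministic and observe only $g(t)=\nabla f_t(x(t))$.

For an interval $I\subset[0,\infty)$ and a comparator path $y$ with $\|y(t)\|\le R$, let
\begin{equation*}
\Rg(I,y)=\int_I\big(f_t(x(t))-f_t(y(t))\big)dt.
\end{equation*}
We use three regrets.
\begin{itemize}
\item The \emph{static regret} $\Rg_s(T)$ is the supremum of $\Rg([0,T],y)$ over constant $y$.
\item The \emph{window regret} $\Rg_w(T)$ is the supremum of $\Rg(I,y)$ over constant $y$ and all $I$ with $|I|\le T$. This is the adaptive regret of \cite{hazan,daniely} for a system that runs indefinitely.
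\item The \emph{dynamic regret} $\Rg_d(T,V)$ is the supremum of $\Rg([0,T],y)$ over paths of total variation at most $V$.
\end{itemize}
A star denotes the minimax value, that is, the infimum over algorithms of the supremum over costs.

For $z\in\Cp$ that is not an eigenvalue of $A$, define
\begin{align}
\sigma(z)&=\min\{\|v^TP(z)\|:v\in\mathbb C^n,\ \|v\|=1\},\notag\\
\kappa(z,t)&=\min\big\{t,\ \sqrt{1+t\re z}\,/\,|z|\big\},\notag\\
\Phi(T,U)&=\sup_{z\in\Cp,\ 0<t\le T}\big[R\kappa(z,t)-Ut\sigma(z)\big]. \label{Phi}
\end{align}
Eigenvalues of $A$ are omitted from the supremum. Taking $z=1/t$ with $t$ small shows that $\Phi>0$, and clearly $\Phi\le RT$.

We will often change units. For $\rho>0$, measure time in units of $\rho$, the decision in units of $R$, the input in units of $U$ and the cost in units of $GR$. Then $G=R=U=1$, and
\begin{equation}
P\mapsto\frac URP\Big(\frac s\rho\Big),\ \ T\mapsto\frac T\rho,\ \ \Rg\mapsto\frac{\Rg}{GR\rho},\ \ \Phi\mapsto\frac{\Phi}{R\rho}. \label{scale}
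\end{equation}

\subsection{Algorithm Design}

In this subsection $G=R=1$. Along (\ref{nag}), the point $w=x+e^{-\alpha_t}\dot x$ moves in the direction $-g$, and $x$ is a low-pass filtered copy of $w$ \cite{wwj,sunhu}. We keep this structure and fit the filter to the plant.

\subsubsection{The updating law}

Let $S$ be a stable scalar function with $S(0)=1$. Then $E(s)=(1-S(s))/s$ is stable and strictly proper. Let $e$ be its impulse response, and put
\begin{gather*}
\mu_0=\int_0^\infty|e(t)|dt,\qquad \mu_1=\int_0^\infty t|e(t)|dt,\\
h=\sup_{\omega\in\mathbb R}\re E(\im\omega)\ge0.
\end{gather*}
Let $P^\dagger$ be a rational right inverse of $P$, and suppose that $K=P^\dagger S/(1+s)$ is stable. For a gain $\eta\in(0,1]$, the updating law is
\begin{equation}
\dot w=-\eta g-\nu(w),\quad w(0)=0,\quad u=K(w+\dot w). \label{alg}
\end{equation}
Here $\nu(w)$ is $w$ minus its projection onto the ball of radius $1+\eta\mu_0$. Under this law $x=Pu=Sw$.

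The norm of $w$ decreases whenever $\|\nu(w)\|>\eta$. Therefore
\begin{equation}
\|w\|\le1+\eta(1+\mu_0),\quad\|\nu\|\le\eta,\quad\|\dot w\|\le2\eta, \label{wb}
\end{equation}
and consequently
\begin{equation}
\|u\|\le(4+\mu_0)\|K\|_1. \label{ub}
\end{equation}
Since $\nu(w)$ is a nonnegative multiple of $w$, we also have
\begin{equation}
\nu(w)^T(w-y)\ge\eta\mu_0\|\nu(w)\|\quad\text{for }\|y\|\le1. \label{push}
\end{equation}

Let $y$ have total variation $V$ on $I$. By convexity, $\Rg(I,y)\le\int_Ig^T(x-y)dt$. As in \cite{hebbar}, we split this integral into the regret of $w$ and a tracking term. Substituting $\eta g=-\dot w-\nu$, integrating by parts, and using (\ref{wb}) and (\ref{push}) gives
\begin{equation}
\int_Ig^T(w-y)dt\le\frac{2(2+\mu_0)^2}{\eta}(1+V)-\mu_0\int_I\|\nu\|dt. \label{r1}
\end{equation}
The tracking error is $x-w=-E\dot w=E(\eta g+\nu)$. The input of $E$ has three parts, which contribute to $\int_Ig^T(x-w)dt$ as follows.
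\begin{itemize}
\item The input before $I$ has norm at most $2$, so it contributes at most $2\mu_1$.
\item The input $\eta g$ on $I$ contributes at most $h|I|$, by Plancherel's theorem.
\item The input $\nu$ on $I$ contributes at most $\mu_0\int_I\|\nu\|dt$.
\end{itemize}
The last contribution cancels against (\ref{r1}). Hence
\begin{equation}
\int_Ig^T(x-y)dt\le\frac{2(2+\mu_0)^2}{\eta}(1+V)+2\mu_1+h|I|. \label{reg}
\end{equation}
The term that grows with $|I|$ involves only the real part of $E$. It vanishes when $S/s$ is positive real.

\subsubsection{The filter}

Let $P$ be square and invertible. Let $q$ be such that $P^{-1}$ is a matrix polynomial divided by a scalar polynomial, both of degree at most $q$. Since $P^{-1}$ is a block of the inverse of $\left[\begin{smallmatrix}sI-A&-B\\C&0\end{smallmatrix}\right]$, Cramer's rule allows $q=\dim\xi$. If $P=pI_n$ with $p$ scalar, then $q$ can be the order of $p$, for every $n$. In this part, $c$ depends only on $q$.

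Suppose that
\begin{equation}
T\ge2,\qquad\Phi(T,1)\le\tfrac12. \label{norm}
\end{equation}
Let $\Omega=\Cb\cup\{|s|\le1/30\}$. We construct a filter $S$ of degree at most $c$, with $S(0)=1$, such that
\begin{equation}
\begin{gathered}
\sup_\Omega|S|\le c,\qquad\mu_0,\mu_1\le c,\qquad h\le c/T,\\
\|P^{-1}S/(1+s)\|_\infty\le c.
\end{gathered}\label{fil}
\end{equation}

\textit{Step 1: the inverse plant.} Put $\zeta=1/s$ and $W(\zeta)=P(1/\zeta)^{-1}$. Then $\|W(\zeta)\|=1/\sigma(1/\zeta)$ and
\[
\kappa(1/\zeta,t)=\min\big\{t,\sqrt{|\zeta|^2+t\re\zeta}\,\big\}.
\]
This is at least $1$ if $|\zeta|\ge1$ and $t=1$. It is also at least $1$ if $1/T\le\re\zeta\le1$ and $t=1/\re\zeta$. In both cases (\ref{norm}) gives $t\sigma\ge1/2$. By continuity,
\begin{align}
\|W(\zeta)\|&\le2&&\text{if }\zeta\in\Cb,\ |\zeta|\ge1, \label{W1}\\
\|W(\zeta)\|&\le2\max\{1,1/\re\zeta\}&&\text{if }\re\zeta\ge1/T, \label{W2}
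\end{align}
and $W$ has no poles in these two sets.

Write $W=Q/b$, where $b$ is the least common denominator. Both $Q$ and $b$ have degree at most $q$. Let $\zeta_1,\dots,\zeta_J$ be the roots of $b$ of modulus at most $3$, listed with multiplicity. One of them is $0$, because $P$ is strictly proper. By (\ref{W2}), $\re\zeta_j<1/T$. Define
\[
\hat\zeta_j=\zeta_j-2/T,\qquad r=r(\zeta)=\min_j|\zeta-\hat\zeta_j|.
\]
Then
\begin{equation}
1/T\le r(\zeta)\le|\zeta|+1\quad\text{on }\Cb. \label{rb}
\end{equation}

\textit{Step 2: a positive real function of size $1/r$.} The sum $\sum_j(\zeta-\hat\zeta_j)^{-1}$ is positive real, but its terms can nearly cancel between two poles. We prevent this by adding a damped pole for every pair. Let
\[
D_{jk}=\zeta-\hat\zeta_j+|\hat\zeta_j-\hat\zeta_k|,\qquad Y(\zeta)=\frac1{J^2}\sum_{j,k=1}^J\frac1{D_{jk}}.
\]
We claim that, on $\Cb$,
\begin{equation}
\re Y>0,\qquad|Y'|\le1/r^2,\qquad|Y|\ge1/(cr). \label{Y}
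\end{equation}
The first two bounds follow from
\[
\re D_{jk}>|\hat\zeta_j-\hat\zeta_k|,\qquad|D_{jk}|\ge|\zeta-\hat\zeta_j|\ge r.
\]
For the third, fix $\zeta$, number the points so that $|D_{11}|=r$, and let $\Lambda=2J^2+1$.

If $r/9\le|\hat\zeta_1-\hat\zeta_k|\le\Lambda r$ for some $k$, then
\[
J^2\re Y\ge\frac{\re D_{1k}}{|D_{1k}|^2}\ge\frac1{9(1+\Lambda)^2r}.
\]
Otherwise every $\hat\zeta_k$ is either near $\hat\zeta_1$, at distance less than $r/9$, or far from it, at distance more than $\Lambda r$. If $\hat\zeta_j$ and $\hat\zeta_k$ are both near, then $|D_{jk}-D_{11}|\le r/3$, so $\re(D_{11}/D_{jk})>0$. If either is far, then $|D_{jk}|\ge(\Lambda-1)r$, so $|D_{11}/D_{jk}|\le1/(2J^2)$. The term $j=k=1$ equals $1$. Thus $J^2\re(D_{11}Y)\ge1/2$, which proves (\ref{Y}).

\textit{Step 3: the definition of $S$.} Let
\[
F(\zeta)=\prod_{j=1}^J\frac{\zeta-\zeta_j}{\zeta-\hat\zeta_j},\qquad H=\frac FY,\qquad S(s)=sH(1/s).
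\]
These functions have real coefficients, because the list of the $\zeta_j$ is closed under conjugation. Their degrees are at most $c$. On $\Cb$, each factor of $F$ differs from $1$ by at most $2/(Tr)\le2$. Hence $|F|\le c$, $|F-1|\le c/(Tr)$ and $|F'|\le c/r$. Together with (\ref{Y}) and $H=1/Y+(F-1)/Y$, this gives
\begin{equation}
|H|\le cr,\quad|H'|\le c,\quad\re H\ge-c/T\quad\text{on }\Cb. \label{H}
\end{equation}
Since $H(0)=0$, we get $|S|=|H(\zeta)/\zeta|\le c$ on $\Cb$.

The poles of $Y$ and $F$ have modulus at most $10$. So $|\zeta Y-1|\le1/2$ and $|F|\le c$ for all complex $\zeta$ with $|\zeta|\ge30$. It follows that $S=F/(\zeta Y)$ is analytic and bounded by $c$ on $|s|\le1/30$, with $S(0)=1$.

By Cauchy's estimates, $E$ and $E'$ are bounded by $c$ on $|s|\le1/60$. On the rest of $\Cb$ they are bounded by (\ref{rb}) and (\ref{H}), because
\[
E(s)=\zeta-H(\zeta),\qquad E'(s)=-\zeta^2(1-H'(\zeta)).
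\]
The function $E'$ is the Laplace transform of $-te(t)$, so (\ref{peak}) gives $\mu_0,\mu_1\le c$. On the imaginary axis $\re E=-\re H$, so $h\le c/T$.

\textit{Step 4: the input gain.} We have $P^{-1}S/(1+s)=WH/(1+\zeta)$. For $\zeta\in\Cb$ with $|\zeta|\ge1$, this is bounded by (\ref{W1}), (\ref{rb}) and (\ref{H}).

Now fix $\zeta\in\Cb$ with $|\zeta|\le1$, so that $r\le2$. We have $FW=Q/\hat b$, where $\hat b$ is $b$ with each root $\zeta_j$ replaced by $\hat\zeta_j$. Every root of $\hat b$ is at distance at least $r$ from $\zeta$. Hence $|\hat b(\zeta+a)|\le3^q|\hat b(\zeta)|$ for real $a\in[r,2r]$. Lagrange interpolation at $q+1$ equally spaced values of $a$ gives
\[
\|Q(\zeta)\|\le c\max_{r\le a\le2r}\|Q(\zeta+a)\|.
\]
Since $\re(\zeta+a)\ge r\ge1/T$, the bound (\ref{W2}) applies at $\zeta+a$. Therefore
\[
\|(FW)(\zeta)\|\le c\max_{r\le a\le2r}\|(FW)(\zeta+a)\|\le c/r.
\]
Dividing by $Y$ gives $\|WH\|\le c$. This completes the proof of (\ref{fil}).

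\begin{remark}
Inequality (\ref{W2}) has the form of the resolvent condition in the Kreiss matrix theorem, which also turns a pointwise bound into a time-domain bound with a constant that depends only on the order \cite{leveque}. Here the filter must in addition make $S/s$ nearly positive real, and this is the purpose of Step 2.
\end{remark}

\subsection{Static Regret}

We first bound the regret against constant comparators on all windows. We then find its growth rate on $[0,T]$.

\subsubsection{Upper bound on windows}\label{up}

Let $P$ be square and invertible, and let $c$ depend only on $q$. Fix $U'>0$ and put $\rho=2\Phi(T,U')/R$.

If $T\ge2\rho$, apply (\ref{scale}) with $U'$ as the unit of input. Then (\ref{norm}) holds. Run (\ref{alg}) with $\eta=1$ and the filter (\ref{fil}). By (\ref{peak}), (\ref{ub}) and (\ref{reg}), we obtain, in the original units, $\|u\|\le cU'$ and
\begin{equation}
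\Rg(I,y)\le cG\,\Phi(T,U')\Big(1+\frac VR+\frac{|I|}T\Big). \label{upper}
\end{equation}
If $T<2\rho$, then $u=0$ gives $\Rg(I,y)\le GR|I|$, which also implies (\ref{upper}). Choosing $U'=U/c$ makes the input admissible.

\subsubsection{Lower bound on windows}

Let the plant and the algorithm be arbitrary, and take $G=1$. The classical lower bound uses linear costs with independent random signs. We use signs that flip at Poisson times, which lets us compute how much the plant can profit from reacting to them.

Fix $z=\alpha+\im\omega\in\Cp$ that is not an eigenvalue of $A$. Choose a unit vector $v$ with $\|v^TP(z)\|=\sigma(z)$, and let $\lambda^T=v^TC(zI-A)^{-1}$. Then
\[
\lambda^T[\,zI-A\ \ B\,]=[\,v^TC\ \ v^TP(z)\,].
\]
By controllability, the smallest singular value of $[\,zI-A\ \ B\,]$ is bounded away from zero on $\mathbb C$. Hence $\|\lambda\|\le c_P(1+\sigma(z))$, where $c_P\ge1$ denotes a constant that depends only on the plant.

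Let $\mathcal N_t$ be a Poisson process of rate $\alpha/2$, and let $\phi$ be independent and uniform on $[0,2\pi]$. For times $0\le t_1\le t_2$ chosen below, set
\[
\chi(t)=\begin{cases}(-1)^{\mathcal N_t}e^{\im(\phi-\omega t)},&t\le t_1,\\ e^{-z(t-t_1)}\chi(t_1),&t>t_1.\end{cases}
\]
Let $\mathcal F_\tau$ be generated by $\chi$ up to time $\tau$ and by the randomness of the algorithm. Then
\begin{equation}
\Ex[\chi(t)\mid\mathcal F_\tau]=e^{-z(t-\tau)}\chi(\tau)\quad\text{for }t\ge\tau. \label{mart}
\end{equation}
Put $\ell=\re(\chi(t_2)\lambda)$. The matrix $\Gamma=\int_0^1e^{A^Tt}C^TCe^{At}dt$ is invertible by observability. The costs are $f_t(x)=g(t)^Tx$, where
\[
g(t)=\begin{cases}\re(\chi(t)v),&t\le t_2,\\ Ce^{A(t-t_2)}\Gamma^{-1}\ell,&t_2<t\le t_2+1,\\0,&t>t_2+1.\end{cases}
\]
For a suitable $c_P$, we have $\|g\|\le1$ provided that
\begin{equation}
t_2-t_1\ge\alpha^{-1}\log\big(c_P(1+\sigma(z))\big). \label{tail}
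\end{equation}

\textit{The cost of the algorithm.} The input $u(\tau)$ is $\mathcal F_\tau$-measurable. Inserting $x(t)=\int_0^tCe^{A(t-\tau)}Bu(\tau)d\tau$ and using (\ref{mart}) gives
\begin{align*}
&\Ex\int_0^{t_2}\chi(t)v^Tx(t)dt\\
&\ =\Ex\int_0^{t_2}\chi(\tau)\lambda^T\big(I-e^{(A-zI)(t_2-\tau)}\big)Bu(\tau)d\tau\\
&\ =\Ex\int_0^{t_2}\chi(\tau)v^TP(z)u(\tau)d\tau-\Ex\big[\chi(t_2)\lambda^T\xi(t_2)\big].
\end{align*}
On the last unit of time, the choice of $g$ gives
\[
\int_{t_2}^{t_2+1}g^Tx\,dt\ge\ell^T\xi(t_2)-c_PU.
\]
Take real parts in the first identity and add. The terms in $\xi(t_2)$ cancel, so no bound on the state is needed. Since $\int_0^\infty|\chi|dt=t_1+1/\alpha$, we obtain
\begin{equation}
\Ex\int_0^{t_2+1}g^Tx\,dt\ge-U\sigma(z)(t_1+1/\alpha)-c_PU. \label{exploit}
\end{equation}

\textit{The cost of the comparator.} Let $I\subset[0,t_1]$ have length $t$, and let $Z=\int_I\chi\,d\tau$. The process $\chi$ is stationary on $[0,t_1]$, so we may take $I=[0,t]$. We have $\|\re(Zv)\|\le|Z|$, and the mean of $\|\re(Zv)\|^2$ over $\phi$ is $|Z|^2/2$. Hence $\Ex\|\int_Ig\,d\tau\|\ge\Ex|Z|/2$.

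If $t\le1/|z|$, then (\ref{mart}) gives
\[
\Ex|Z|\ge\re\Ex\big[Z\,\overline{\chi(0)}\big]=\int_0^t\re e^{-z\tau}d\tau\ge t/6.
\]
If $\alpha t\ge1$, consider the martingale $M_t=\chi(t)-\chi(0)+zZ$. Its quadratic variation is $4\mathcal N_t$, so $\Ex|M_t|^2=2\alpha t$. By the Burkholder--Davis--Gundy inequality, $\Ex|M_t|^4\le c\,\Ex\mathcal N_t^2\le c(\alpha t)^2$ with $c$ absolute. H\"older's inequality then gives $\Ex|M_t|\ge\sqrt{\alpha t}/c$, and so
\[
|z|\,\Ex|Z|\ge\sqrt{\alpha t}/c-2.
\]
Thus there are absolute constants $c_1\in(0,1)$ and $k_0\ge1$ such that $\Ex\|\int_Ig\,d\tau\|\ge c_1\kappa(z,t)$ whenever
\begin{equation}
t\le1/|z|\quad\text{or}\quad t\ge k_0/\alpha. \label{good}
\end{equation}

\textit{The regret.} Let $t$ satisfy (\ref{good}). Take $t_1=kt$ for an integer $k\ge1$, and take equality in (\ref{tail}). Divide $[0,t_1]$ into $k$ blocks of length $t$. On each block let $y$ be the best constant comparator for that block, and let $y$ keep its last value after $t_1$. Since $\|\int_{t_1}^\infty g\,d\tau\|\le1+2/|z|$, inequality (\ref{exploit}) yields
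\begin{align}
\Ex\,\Rg([0,t_2+1],y)&\ge k\big[c_1R\kappa(z,t)-Ut\sigma(z)\big]-\Delta, \label{LB}\\
\Delta&=U\sigma(z)/\alpha+c_PU+R(1+2/|z|).\notag
\end{align}

Suppose that $t\le T$. Then $[0,t_2+1]$ consists of at most $k+k'$ windows of length at most $T$ on which $y$ is constant, where $k'$ does not depend on $k$. Dividing by $k+k'$ and letting $k\to\infty$ gives
\[
\Rg_w^*(T)\ge c_1R\kappa(z,t)-Ut\sigma(z).
\]
If $t$ violates (\ref{good}), we apply this with the shorter length $1/|z|$ and use $\kappa(z,t)\le\sqrt{1+k_0}\,\kappa(z,1/|z|)$. So the same inequality holds for all $t\le T$, with $c_0=c_1/\sqrt{1+k_0}$ in place of $c_1$.

Taking the supremum over $z$ and $t$, and recalling (\ref{upper}), we have proved the main result.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $P$ be square and invertible. There are an absolute constant $c_0>0$ and a constant $c_q$ depending only on $q$ such that, for all $T,U,R,G>0$,
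\begin{equation}
c_0G\,\Phi\Big(T,\frac U{c_0}\Big)\le\Rg_w^*(T)\le c_qG\,\Phi\Big(T,\frac U{c_q}\Big). \label{main}
\end{equation}
The upper bound is attained by a time-invariant controller that observes only $\nabla f_t(x(t))$. The lower bound holds for every plant and needs only linear costs.
\end{theorem}

\begin{remark}
The upper bound also applies to $\Rg_s^*(T)\le\Rg_w^*(T)$. The uniform lower bound needs windows. Indeed, for fixed $T$ and very large $U$, an unstable inverse of the plant can be used on $[0,T]$, so $\Rg_s^*(T)\to0$ as $U\to\infty$. In contrast, a zero in $\Cp$ keeps $\Phi$ away from $0$. We show next that, for fixed $U$, the two regrets have the same growth rate.
\end{remark}

\subsubsection{The growth rate}\label{rate}

The plant now need not be square. From here on, constants may depend on the plant and on $G$, $R$ and $U$, but not on $T$ or $V$.

Let $\sigma(0)\in[0,\infty]$ be the limit of $\sigma(z)$ as $z\downarrow0$ along the real axis. It exists because $\sigma$ is semialgebraic. Suppose that
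\begin{equation}
U\sigma(0)>R. \label{margin}
\end{equation}
When $A$ is invertible, this says that every comparator is the steady-state output of a constant input of norm less than $U$. For a chain of integrators $\sigma(0)=\infty$, so (\ref{margin}) always holds.

By (\ref{margin}), $P$ has rank $n$. Let $p=p_n$ in (\ref{smith}). Since $M_1^{\pm1}$, $M_2^{\pm1}$ and $p/p_j$ are bounded,
\begin{equation}
\sigma(z)\asymp|p(z)|\quad\text{on }\Cp. \label{sp}
\end{equation}
In particular, $p$ is strictly proper and does not vanish at $0$. The zeros of $p$ in $\Cb\cup\{\infty\}$ are the zeros of the plant in that set, and we call their multiplicities in $p$ their \emph{orders}. For a scalar plant these are the usual multiplicities, and the order at infinity is the relative degree.

Put $m=\infty$ if the plant has a zero in $\Cp$. Otherwise let $m\ge1$ be the largest order of a zero on the imaginary axis or at infinity. Define
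\[
\gamma=\frac{m-1}{2m-1}\ \text{ if }m<\infty,\qquad\gamma=\frac12\ \text{ if }m=\infty.
\]

\textit{Upper bound.} Take $G=R=U=1$. For a constant real matrix $X$, let
\[
P^\dagger=M_2^{-1}\begin{bmatrix}\mathrm{diag}(1/p_1,\dots,1/p_n)\\X\end{bmatrix}M_1^{-1}.
\]
This is a right inverse of $P$. It is analytic at $0$, and $\|P^\dagger\|\le c(1+1/|p|)$ on $\Cp$. For small real $z>0$, the Moore--Penrose inverse of $P(z)$ has this form for some matrix $X_z$, and its norm is $1/\sigma(z)$. The matrices $X_z$ are therefore bounded as $z\downarrow0$. Choosing $X$ to be one of their limit points gives $\|P^\dagger(0)\|=1/\sigma(0)<1$.

Multiply $p$ by a constant so that $|p(0)|>1$, where a pole at $0$ is allowed. Let $\Phi_p$ be (\ref{Phi}) for the scalar plant $p$. There is $\delta_0>0$ such that $|p(z)|\ge1$ for $|z|\le\delta_0$, and there the bracket in (\ref{Phi}) is nonpositive. For $|z|\ge\delta_0$, put $\delta=\re(1/z)\le1/\delta_0$. Then $\kappa\le1/\delta_0+\sqrt{t\delta}$, which is at most $c\sqrt T$ for $T\ge1$. If $m<\infty$, then also $|p(z)|\ge\delta^m/c$ on this set, and
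\[
\sup_{\delta>0}\big(\sqrt{t\delta}-t\delta^m/c\big)=O(t^\gamma).
\]
In all cases $\Phi_p(T,1)\le cT^\gamma$ for $T\ge1$.

Measure time in units of $\rho=c_2T^\gamma$, where $c_2$ is a large constant. For large $T$, the rescaled $p$ satisfies (\ref{norm}). Let $S$ be its filter, and run (\ref{alg}) with
\[
K(s)=P^\dagger(s/\rho)S(s)/(1+s).
\]
By (\ref{fil}) and the analyticity of $P^\dagger$ at $0$, $K$ is bounded on $\Omega$ uniformly in $T$. By the Schwarz lemma, so is $K_1=(K-K(0))/s$. Their degrees are bounded, so (\ref{peak}) gives $\|K\|_1,\|K_1\|_1\le c$. Since $u=K(0)w+(K+K_1)\dot w$, the bounds (\ref{wb}) give
\begin{equation}
\|u\|\le1/\sigma(0)+c\eta. \label{sharp}
\end{equation}
This is at most $1$ for a small constant $\eta$. In the original units, (\ref{reg}) becomes
\begin{equation}
\Rg(I,y)\le cT^\gamma\Big(1+\frac VR+\frac{|I|}T\Big). \label{rateup}
\end{equation}

\textit{Lower bound.} For $m\ge2$ and large $t$, we choose $z$ so that
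\begin{equation}
\begin{gathered}
c_1R\kappa(z,t)-Ut\sigma(z)\ge t^\gamma/c,\\
\Delta\le c,\qquad\sigma(z)\le c,\qquad1/\alpha\le ct^{1/3}.
\end{gathered}\label{choice}
\end{equation}
If $m=\infty$, take $z$ so close to a fixed zero in $\Cp$ that $t\sigma(z)\le1$. Then $\kappa\asymp\sqrt t$, and (\ref{choice}) holds.

If $m<\infty$, take a zero of order $m$. Put $z=\delta+\im\omega_0$ if this zero is $\im\omega_0$, and $z=1/\delta$ if it is at infinity. Note that $\omega_0\ne0$. For small $\delta$ we have $\re(1/z)\asymp\delta$ and $\alpha\ge\delta$, while $\sigma(z)\le c\delta^m$ by (\ref{sp}). With $\delta=\varepsilon t^{-1/(2m-1)}$, the first expression in (\ref{choice}) is at least $(\sqrt\varepsilon/c-c\varepsilon^m)t^\gamma$. A small constant $\varepsilon$ gives (\ref{choice}).

Now use (\ref{LB}) with $k=1$ and $t=T/2$. By (\ref{choice}), both (\ref{good}) and $t_2+1\le T$ hold for large $T$. Hence $\Rg_s^*(T)\ge T^\gamma/c$.

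If $m=1$, let $g$ be a fixed unit vector on $[0,t_0]$ and zero afterwards. Choose $t_0$ so small that every admissible input keeps $\|x\|\le R/2$ on $[0,t_0]$. The regret is then at least $Rt_0/2$.

Finally, suppose that $U\sigma(0)<R$. Inequality (\ref{exploit}) also holds for a fixed $\phi$. Use it with $\phi=0$, $t_1=0$, $t_2=T-1$, a real $z=c_3/T$ and a real $v$. Condition (\ref{tail}) holds if the constant $c_3$ is large. The regret against $y=-Rv$ is at least
\[
\big[R(1-e^{-zt_2})-U\sigma(z)\big]/z-c_PU-R,
\]
which is of order $T$ for large $c_3$. We have proved the following.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold. If $U\sigma(0)>R$, then, as $T\to\infty$,
\[
\Rg_s^*(T)\asymp\Rg_w^*(T)\asymp T^\gamma.
\]
In this case the minimax static regret is bounded if and only if the plant has no zero in $\Cp$ and all its zeros on the imaginary axis and at infinity have order one. If $U\sigma(0)<R$, then $\Rg_s^*(T)\asymp T$.
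\end{theorem}

\begin{remark}
The costs in the lower bound jump in time, so Theorem \ref{t2} does not conflict with the constant bound of \cite{sunhu}. It shows that a point mass can have constant regret only if the force is unbounded or the class of costs is restricted.
\end{remark}

\subsection{Dynamic Regret}

Let $T'=T/(1+V/R)$ be large. Design the algorithm of Section \ref{rate} for the horizon $T'$, and apply (\ref{rateup}) with $I=[0,T]$. This gives $\Rg_d(T,V)\le c(T')^\gamma(1+V/R)$.

For the lower bound, let $k=1+\lfloor V/(2R)\rfloor$. The path $y$ in (\ref{LB}) has total variation at most $2R(k-1)\le V$. If $m\ge2$, take $t=T/(2k)$ and choose $z$ as in (\ref{choice}). Then (\ref{LB}) is at least $kt^\gamma/c$.

If $m=1$, fix a real $z$ so large that $U\sigma(z)\le c_1R/2$, and take $t=1/z$. Then $t_2+1\le T$, and (\ref{LB}) is at least $k/c-c$. The dynamic regret is also at least the static regret, which is bounded below by a positive constant. Together these two bounds give a lower bound of order $k$. This proves the next theorem.

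\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $U\sigma(0)>R$. There is a constant $T_0$ such that, for all $V\ge0$ and $T\ge T_0(1+V/R)$,
\[
\Rg_d^*(T,V)\asymp T^\gamma(1+V/R)^{1-\gamma}.
\]
\end{theorem}

\section{Distributed Online Continuous-Time Optimization with Bounded Actuation}\label{S4}

\subsection{Problem Formulation and Regrets}

Each of $N$ agents has its own copy of the plant (\ref{plant}), with output $x_i$ and input $\|u_i\|\le U$. Agent $i$ has a local cost $f_{i,t}$ that satisfies Assumption \ref{a2}. It observes $g_i=\nabla f_{i,t}(x_i)$ and exchanges real-valued signals with its neighbors in a connected undirected graph. As in \cite{sunhu}, communication is instantaneous and the consensus gain is unrestricted. Following \cite{shahrampour,sunhu}, let
\[
\Rg_{dis}(I,y)=\frac1N\sum_{j=1}^N\sum_{i=1}^N\int_I\big(f_{i,t}(x_j)-f_{i,t}(y)\big)dt.
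\]
The static, window and dynamic regrets are defined from $\Rg_{dis}$ as before.

\subsection{Algorithm Design}

We use the normalized units and the data $S$, $K$ and $\eta$ of Section \ref{up} or Section \ref{rate}. In the case where the centralized input is $u=0$, every agent uses $u_i=0$. Otherwise let $T\ge2$ be the normalized design horizon, and put $\epsilon=1/T$.

Add a short lag to the filter by setting $S_\epsilon=S/(1+\epsilon s)$. Then
\[
\frac{1-S_\epsilon}{s}=\frac{E+\epsilon}{1+\epsilon s}=E+\epsilon S_\epsilon.
\]
The impulse response of $1/(1+\epsilon s)$ is a probability density with mean $\epsilon$. So $\mu_0$, $\mu_1$ and $h$ increase by at most $\epsilon$, $\epsilon(\mu_0+\epsilon)$ and $\epsilon\|S\|_\infty$, respectively, and they still satisfy (\ref{fil}). From now on these three quantities and $\nu$ refer to $S_\epsilon$.

The updating law of agent $i$ is
\begin{align}
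\dot w_i&=-\eta g_i-\nu(w_i)-k_1\sum_{j=1}^Na_{ij}(w_i-w_j),\notag\\
u_i&=\frac{1+s}{1+\epsilon s}Kw_i,\qquad w_i(0)=0, \label{dalg}
\end{align}
where $k_1\ge2\sqrt N\,T/\lambda_2$. Then $x_i=S_\epsilon w_i$. The large gain $k_1$ acts only on the internal variables $w_i$, and the lag keeps it from reaching the actuators.

\subsection{Static and Dynamic Regret}

A bar denotes the average over the agents, and $\bar\nu$ is the average of the $\nu(w_i)$. The consensus term cannot increase $\max_i\|w_i\|$. So each $w_i$ satisfies the first two bounds in (\ref{wb}). The average obeys $\dot{\bar w}=-\eta\bar g-\bar\nu$, so $\bar w$ and $\bar\nu$ satisfy all three.

The stacked vector of the differences $w_i-\bar w$ contracts at rate $k_1\lambda_2$ and is driven by a term of norm at most $2\eta\sqrt N$. Therefore $\|w_i-\bar w\|\le\eta/T$. Since $\|(1+s)/(1+\epsilon s)\|_1\le2T$, it follows that
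\[
\|x_i-\bar x\|\le c/T,\qquad\|u_i-\bar u\|\le2\eta\|K\|_1.
\]
The input $\bar u$ is a weighted time average of $K(\bar w+\dot{\bar w})$, so it satisfies the centralized input bound. Thus every $u_i$ satisfies (\ref{ub}) or (\ref{sharp}), as appropriate, with a larger constant.

The map $\nu$ is $1$-Lipschitz, so $\|\bar\nu-\nu(\bar w)\|\le\eta/T$. Hence (\ref{push}) gives
\[
\bar\nu^T(\bar w-y)\ge\eta\mu_0\|\bar\nu\|-c\eta/T.
\]
The derivation of (\ref{reg}) now applies to $\bar w$, $\bar g$ and $\bar\nu$. It bounds $\int_I\bar g^T(\bar x-y)dt$ by the right side of (\ref{reg}) plus $c|I|/T$. By convexity and the gradient bound, for each $j$,
\begin{align*}
&\sum_{i=1}^N\big(f_{i,t}(x_j)-f_{i,t}(y)\big)\\
&\qquad\le N\bar g^T(\bar x-y)+3N\max_i\|x_i-\bar x\|.
\end{align*}
So $\Rg_{dis}(I,y)/N$ satisfies (\ref{upper}) or (\ref{rateup}), as appropriate, with a larger constant.

For the lower bounds, give every agent the same linear cost. Then $\Rg_{dis}$ is $N$ times the regret of $\bar x$. This is the output of the plant under $\bar u$, and $\bar u$ is an admissible centralized algorithm. The centralized lower bounds therefore apply, and we obtain the following.

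\begin{theorem}\label{t4}
Theorems \ref{t1}, \ref{t2} and \ref{t3} hold for the distributed problem, with every regret divided by $N$. The constants do not depend on $N$ or on the graph.
\end{theorem}

\section{Examples}\label{S5}

\subsection{OCT-NAG}

For a chain of $m$ integrators, $\sigma(z)=|z|^{-m}$. We have $\kappa(z,t)\le\sqrt{2t/|z|}$, and this is sharp up to a factor $\sqrt2$ for real $z\ge1/t$. Maximizing in (\ref{Phi}) and applying Theorem \ref{t1} gives
\begin{equation}
\Rg_w^*(T)\asymp GR\min\Big\{T,\ \Big(\frac{RT^{m-1}}U\Big)^{\frac1{2m-1}}\Big\} \label{chain}
\end{equation}
for all values of the parameters, with constants that depend only on $m$.

For $m=2$, OCT-NAG itself has static regret of the optimal order. Start (\ref{nag}) from rest at the origin, with constant parameters $e^{-\alpha_t}=h$ and $e^{\alpha_t+\beta_t}=\eta$. Then $h\ddot x+\dot x=-\eta g$, so $\|\dot x\|\le\eta G$ and $\|\ddot x\|\le2\eta G/h$. The point $w=x+h\dot x$ satisfies $\dot w=-\eta g$. Hence
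\[
\Rg_s(T)\le\frac{R^2}{2\eta}+\eta hG^2T.
\]
Choosing $\eta=(R^2U/T)^{1/3}/(2G)$ and $h=2\eta G/U$ gives
\[
\|\ddot x\|\le U,\qquad\Rg_s(T)\le\tfrac32\,G\,(R^4T/U)^{1/3}.
\]

\subsection{DOCT-NAG}

With constant parameters $e^{-\alpha_t}=h$ and $e^{2\alpha_t+\beta_t}=a$, and a fixed $k_1>0$, the distributed equation of \cite{sunhu} reads
\[
\ddot x_i+\frac2h\dot x_i+ag_i+\frac{k_1}{h^2}\sum_{j=1}^Na_{ij}(x_i-x_j)=0.
\]
Start it from rest at the origin. The average $\bar x$ obeys the equation of the previous example, with lag $h/2$ and gain $ah/2$. In the time variable $t/h$, the disagreement obeys a stable linear equation that does not depend on $h$, with forcing of size $O(ah^2)$. Thus $\|x_i-\bar x\|=O(ah^2)$ and $\|\ddot x_i\|=O(a)$. The static regret is $O(1/(ah)+ah^2T)$. A small constant $a$ and $h=T^{-1/3}$ give an admissible force and regret $O(T^{1/3})$ on any fixed connected graph. By Theorem \ref{t4}, this order is optimal.

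\subsection{Other Plants}

Consider two unit masses joined by a unit spring, with a force on the first. If the cost depends on the position of the first mass, then $P=(s^2+1)/(s^2(s^2+2))$ and the minimax regret is $\Theta(T^{1/3})$. If it depends on the second, then $P=1/(s^2(s^2+2))$ and the regret is $\Theta(T^{3/7})$. The position of a cart that balances an inverted pendulum has a zero in $\Cp$ after linearization, so its regret is $\Theta(\sqrt T)$. The plant $(s^2+1)^2/(s(s+1)^4)$ has relative degree one, yet its double imaginary zeros force regret $\Theta(T^{1/3})$.

Because Theorem \ref{t1} is uniform over plants, it also describes the transitions between these rates. Let $P=1/(s(1+\epsilon s))$, an integrator with actuator lag $\epsilon\in(0,1]$, and let $G=R=U=1$. On $\Cp$, $|P(z)|$ is within a factor $2$ of $\min\{|z|^{-1},\epsilon^{-1}|z|^{-2}\}$. The computation behind (\ref{chain}) then gives
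\[
\Rg_w^*(T)\asymp\max\{1,(\epsilon T)^{1/3}\}\quad\text{for }T\ge1,
\]
with absolute constants. The constant regret of the gradient flow therefore survives a lag $\epsilon$ up to horizons of order $1/\epsilon$, and no longer.

\section{Conclusions}\label{S6}

We characterized the minimax regret of continuous-time online convex optimization through a linear plant with a bounded input. For square plants, one supremum over the right half-plane gives the window regret at every horizon. For general plants, the zeros determine the growth of the static and the dynamic regret, in both the centralized and the distributed problem. Several questions remain open: the best dependence of $c_q$ on the order, a uniform formula for plants with more inputs than outputs, the borderline case $U\sigma(0)=R$, and the effect of errors in the plant model.

\end{document}
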